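# Blue Noise from Three Coupled Random Samples: Spectral Generalization Bounds for Learned Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kailkhura, Thiagarajan, Li and Bremer expressed the generalization error of a fixed hypothesis through the power spectrum of the sampler, and evaluated it for an idealized blue noise spectrum. We construct samplers that deliver the predicted gain, and extend it to hypotheses learned from the sample. For any symmetric set of $M$ frequencies in any dimension, $N\ge CM\log(2M)$ equally weighted points suffice for a spectrum that is zero on the set and within $9M/N$ of one elsewhere. Every learning algorithm then obeys the uniform deviation bound of an i.i.d. sample, with those frequencies removed from the loss. A second sampler suppresses all frequency scales at once and gives rates with no logarithmic loss and dimension-free constants. The construction also reduces Kane's $O(M^2)$ bound for equal-weight designs on homogeneous spaces to $O(M\log M)$.

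## 1 Introduction

The placement of training points affects how well empirical risk predicts population risk. Building on the variance analysis in [2], the authors of [1] showed that the mean squared gap between the two risks is the power spectrum of the loss integrated against that of the sampler. Their main result, Theorem 2, is the radial form of this identity. Substituting a step-shaped spectrum, they concluded that blue noise removes the low frequencies of the loss from the error.

This leaves two challenges: 1) the step spectrum is only checked against necessary conditions for realizability, and 2) the identity requires the hypothesis to be independent of the sample.

Existing work addresses parts of each challenge. A spectrum vanishes on a set exactly when the sample is almost surely an equal-weight quadrature rule, or *design*, for that set. Kane [3] proved that $O(M^2)$ points suffice for every invariant $M$-dimensional function space on a path-connected homogeneous space. He conjectured $O(M)$, and singled out arbitrary frequencies on the circle as a nontrivial case. The optimal order is known for polynomials on a sphere of fixed dimension [4]. Recently, the authors of [5] obtained $O(M\log M)$ nodes in great generality, with positive weights that are almost equal in the homogeneous case. Lattice rules [6] have equal weights, but an $N$-point rule has spectrum $N$ throughout $N\mathbb Z^d$. The disordered point processes of [7] have spectra vanishing to any finite order at the origin.

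For fixed integrands, near-optimal randomized rates are available in general Hilbert spaces with signed weights [8], and in particular smoothness scales by scrambling, Frolov rules or thinning [9–12]. For classes of losses, determinantal samplers improve on i.i.d. sampling under specific smoothness assumptions [13, 14]. Balanced signings of a finite population have errors governed largely by the part of the outcome that the balanced features do not explain [15, 16]. These are the closest relatives of our comparison inequality.

**Contributions and Findings**: First, we show that the spectrum alone cannot control a learned hypothesis (Proposition 1). Next, we construct blue noise with an arbitrary zero region and bound the error of every learner on it (Theorem 1). The underlying result is that three i.i.d. samples can be coupled so that their union is an exact design with high probability (Theorem 2). This proves Kane's conjecture up to one logarithm and, on homogeneous spaces, makes the weights of [5] exactly equal. Finally, we remove the logarithm from the convergence rates for fixed hypotheses (Theorem 3).

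Coupling Gaussians to have a constant sum is a known device [17], and it is central to recent work on Talagrand's convexity problem [18, 19]. Random walks that preserve linear constraints are standard in discrepancy theory [20]. The new step is to apply such a coupling to Brownian motions of the sample points. Each third of the sample then remains i.i.d. while the nonlinear design equations are solved one at a time.

## 2 Preliminaries - Spectra of Sampling Patterns

Throughout, $c,C,C_0$ are positive absolute constants, and subscripts $\alpha,d$ indicate dependence on those parameters.

**Power Spectral Density**: A sampler is a random tuple $(x_1,\dots,x_N)$ in $\mathbb T^d$. It is *homogeneous* if a common translation of the points preserves its law. Its spectrum is
$$\mathcal P(k)=\frac1N\,\mathbb E|\hat S(k)|^2,\qquad \hat S(k)=\sum_{j=1}^N e^{-2\pi i k\cdot x_j},\qquad k\in\mathbb Z^d .$$
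Independent uniform points have $\mathcal P(k)=1$ for $k\neq0$. When $N=3n$, we divide the sample into three *blocks* $X^1,X^2,X^3$ of $n$ points.

**Realizability**: Step blue noise has $\mathcal P(k)=0$ for $0<|k|\le\rho_z$ and $\mathcal P(k)=1$ beyond. Nonnegativity of the pair correlation leads in [1] to the maximal radius $\rho_z^*=(N/\omega_d)^{1/d}$, where $\omega_d$ is the volume of the unit ball.

This radius need not be realizable. Take $d=1$ and $N=2m+1\ge3$, so that $\rho_z^*=N/2$. If $\hat S(1)=\dots=\hat S(m)=0$, Newton's identities make the first $m$ elementary symmetric functions $e_i$ of the numbers $e^{2\pi ix_j}$ vanish. Since $e_{N-i}=e_N\overline{e_i}$, the next $m$ vanish too. The points therefore form a regular polygon, and $\mathcal P(m+1)=0$.

## 3 Risk Minimization with Designed Samples

Let the data distribution $P(x,y)$ have uniform marginal on $\mathbb T^d$. Given the points, the labels $y_j$ are drawn independently from $P(\cdot\mid x_j)$. For square-integrable losses, put
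$$R_P(h)=\mathbb E_P\,l(h(x),y),\qquad R_S(h)=\frac1N\sum_{j}l(h(x_j),y_j).$$

**Generalization Error**: We use $\mathrm{gen}(h)=\mathbb E(R_P(h)-R_S(h))^2$, both for a fixed $h$ and for the output $\hat h$ of a learning algorithm. Hypothesis classes $\mathcal H$ are taken countable to avoid measurability questions.

With noiseless labels, write $f_h(x)=l(h(x),y(x))$. For a homogeneous sampler and a fixed $h$, Parseval's identity in the translation variable gives the formula of [1, 2]:
$$\mathrm{gen}(h)=\frac1N\sum_{k\ne0}\mathcal P(k)\,|\hat f_h(k)|^2. \tag{1}$$
No such formula exists for learned hypotheses.

**Proposition 1.** *There are two homogeneous samplers on $\mathbb T$ with the same spectrum, and a class of $400N$ losses with values in $[0,2]$, such that empirical risk minimization has $\mathrm{gen}(\hat h)\le C\log(2N)/N$ for the first sampler and $\mathrm{gen}(\hat h)\ge0.3$ for the second.*

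*Proof.* See Appendix E.

## 4 Connecting Learned Hypotheses with the Sampling Spectrum

### 4.1 Main Result

**Theorem 1.** *Let $d\ge1$, and let $\Lambda=-\Lambda\subset\mathbb Z^d\setminus\{0\}$ have $M\ge2$ elements. Let $V$ be the space of real trigonometric polynomials with frequencies in $\Lambda$. For every $N=3n\ge C_0M\log(2M)$ there is a homogeneous sampler with the following properties.*

*(a) $\mathcal P(k)=0$ for $k\in\Lambda$, and $|\mathcal P(k)-1|\le 9M/N$ for all other $k\neq0$.*

*(b) Each block has density at most $1+N^{-2}$ on $(\mathbb T^d)^n$.*

*(c) For every class $\mathcal H$, every choice of functions $g_h\in V$, and every nondecreasing convex $\Psi:[0,\infty)\to[0,\infty)$,*
$$\mathbb E\,\Psi\Big(\sup_{h\in\mathcal H}|R_S(h)-R_P(h)|\Big)\le(1+N^{-2})\;\mathbb E\,\Psi\Big(\sup_{h\in\mathcal H}\Big|\frac1n\sum_{j=1}^n r_h(x_j',y_j')\Big|\Big).$$
*Here $r_h(x,y)=l(h(x),y)-R_P(h)-g_h(x)$, and the pairs $(x'_j,y'_j)$ are i.i.d. from $P$.*

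*Proof.* See Appendix C.

The sampler depends only on $\Lambda$ and $N$. The functions $g_h$ appear only in the analysis, and the learner uses the ordinary unweighted empirical risk. Taking $\Psi(t)=t^2$ bounds $\mathrm{gen}(\hat h)$ for every algorithm with outputs in $\mathcal H$. Rademacher and chaining bounds for i.i.d. data can then be applied to the residuals $r_h$.

### 4.2 Coupling Three Random Samples

Theorem 1 follows from a statement about groups. Let $G$ be a compact connected Lie group with Haar probability measure, a bi-invariant metric and Laplacian $\Delta$. For three blocks in $G$, write
$$Y_\varphi=n^{-1/2}\sum_{b=1}^3\sum_{j=1}^n\varphi(x_j^b).$$

**Theorem 2.** *Let $V$ be a left-invariant space of smooth, real, mean-zero functions on $G$, of dimension $M$ with $1\le M\le n$. There is a coupling of three blocks, each consisting of $n$ i.i.d. Haar points, such that*
$$\Pr(Y_\varphi=0\text{ for all }\varphi\in V)\ge1-2^{16}n^7e^{-n/(192M)}. \tag{2}$$
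*Moreover, $|\mathbb EY_\varphi^2-3|\le8M/n$ for every real eigenfunction $\varphi$ of $\Delta$ that has unit $L^2$ norm and is orthogonal to $V$ and to the constants.*

*Proof.* See Appendices A and B.

**Corollary 1.** *Every invariant $M$-dimensional space of smooth real functions on a homogeneous space of $G$ has an equal-weight design with at most $CM\log(2M)$ points. The constant does not depend on $G$.*

*Proof.* Pull the functions back to $G$ and subtract their means. The right side of (2) is positive once $n\ge CM\log(2M)$. ∎

Kane reduces his general conjecture to this setting [3, §5.2]. It includes spherical and unitary designs, uniformly in dimension and strength.

## 5 Best and Worst Case Error

We use the sampler of Theorem 1 in this section.

### 5.1 Best Case

Suppose the labels are noiseless and every $f_h$ has spectrum in $\Lambda\cup\{0\}$. Then $\mathrm{gen}(\hat h)=0$ for every learner. For an arbitrary fixed $f_h$, (1) gives
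$$\mathrm{gen}(h)=\frac{1+\theta}{N}\sum_{k\notin\Lambda\cup\{0\}}|\hat f_h(k)|^2,\qquad|\theta|\le\frac{9M}N .$$
This is the ideal blue noise error of [1], including its leading constant.

A ball of radius $\rho$ contains at most $\omega_d(\rho+\sqrt d/2)^d$ lattice points. We can therefore take a zero region of radius
$$\rho_z=(C_0\log N)^{-1/d}\rho_z^*-\sqrt d/2 .$$
Since $\rho_z^*\ge c\sqrt d\,N^{1/d}$, this is $(1-o(1))\rho_z^*$ whenever $\log\log N\ll d\ll\log N$.

### 5.2 Worst Case over a Hypothesis Class

**Corollary 2.** *Let $\mathcal H$ be finite, with $\mathbb E_Pr_h^2\le\sigma^2$ and $|r_h|\le B$ for all $h$. Put $L=\log(2|\mathcal H|)$. Every learner satisfies*
$$\mathrm{gen}(\hat h)\le C\min\Big\{\frac{B^2L}N,\ \frac{\sigma^2L}N+\frac{B^2L^2}{N^2}\Big\}.$$

*Proof.* Apply Hoeffding's or Bernstein's inequality and a union bound to the i.i.d. averages in Theorem 1(c), and integrate the tail. ∎

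For example, enumerate the nonzero frequencies as $\pm k_1,\pm k_2,\dots$ in any order. Suppose that the labels are noiseless and that $\sum_m m^\alpha|\hat f_h(k_m)|\le1$ for all $h$, with $\alpha>0$. Placing the first $\lfloor cN/\log N\rfloor$ pairs in $\Lambda$ gives, for large $N$,
$$\mathrm{gen}(\hat h)\le C_\alpha\frac LN\Big(\frac{\log N}N\Big)^{2\alpha}$$
in every dimension. An i.i.d. sample has error of order $1/N$ even for a single nonconstant loss.

## 6 A Sampler for All Frequency Scales

The logarithm in Theorem 1 cannot be removed while property (b) is kept.

**Proposition 2.** *Let $d=1$, $q\ge16$ and $N=3n$. If $\mathcal P(k)=0$ for $0<|k|<q$ and one block has density at most $2$, then $n\ge(q\log q)/47$.*

*Proof.* See Appendix E.

The logarithm does disappear if exact zeros are replaced by very small values.

**Theorem 3.** *Let $\pm k_1,\pm k_2,\dots$ be any enumeration of $\mathbb Z^d\setminus\{0\}$. For every $N=3n$ there is a homogeneous sampler, each of whose blocks is exactly i.i.d. uniform, such that for all $m\geq 1$*
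$$\mathcal P(k_m)\le\min\Big\{3,\ C\exp\Big(-\frac{c\,N/m}{\log^2(2+N/m)}\Big)\Big\}.$$

*Proof.* See Appendix D.

## 7 Convergence Analysis

### 7.1 Rates in the Sample Size

**Corollary 3.** *For noiseless labels and fixed $h$, the sampler of Theorem 3 satisfies, simultaneously for all $\alpha>0$,*
$$\mathrm{gen}(h)\le\frac{C_\alpha}N\sum_m\min(1,m/N)^\alpha\,|\hat f_h(k_m)|^2. \tag{3}$$
*If $\sum_{m\ge t}|\hat f_h(k_m)|^2\le At^{-\alpha}$ for all integers $t\ge1$, then $\mathrm{gen}(h)\le C_\alpha AN^{-1-\alpha}$.*

*Proof.* Inserting Theorem 3 into (1) gives (3). Now apply (3) with exponent $\alpha+1$. A range $2^i\le m<2^{i+1}$ with $2^i<N$ contributes at most $C_\alpha A2^iN^{-\alpha-1}$ to the sum. The range $m\ge N$ contributes at most $AN^{-\alpha}$. ∎

This rate cannot be improved in general. For $d=1$, positivity of the Fejér kernel gives
$$\sum_{|k|<2N}\Big(1-\frac{|k|}{2N}\Big)|\hat S(k)|^2\ge2N^2 .$$
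Hence every homogeneous sampler has $\mathcal P(k)\ge1/2$ for some $0<k<2N$. With $k_m=m$, a suitably scaled cosine of that frequency satisfies the tail condition and has error at least $2^{-\alpha}AN^{-1-\alpha}$.

Ordering frequencies by length and taking $\alpha=1/d$ covers the worst-case profile $\rho^{-d-1}$ of [1]. It yields the rate $N^{-1-1/d}$ with no realizability assumption.

Ordering them by $w(k)=\prod_i\max(1,|k^{(i)}|)$, where $k^{(i)}$ are the coordinates of $k$, gives $m\le C_d\,w(k_m)\log^{d-1}(2w(k_m))$. Then (3) implies
$$\mathrm{gen}(h)\le C_{d,\alpha}\frac{(\log N)^{\alpha(d-1)}}{N^{1+\alpha}}\sum_{k\neq0}w(k)^\alpha|\hat f_h(k)|^2 .$$
The bounds of [11, 12] are the case $\alpha=1$, with the factor $(\log N)^d$. Those methods are fast, which we do not claim for ours. For this particular ordering, Frolov rules with a random number of nodes avoid the logarithms [10]. The advance in Theorem 3 is that it holds for every ordering, with exactly $N$ equal weights and absolute constants.

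### 7.2 Guidelines for Sample Design

When the dominant frequencies of the losses are known, Theorem 1 removes about $N/\log N$ of them at almost no cost to the others. They need not form a ball. In high dimension they may, for instance, describe interactions among a few coordinates. When only a ranking is known, Theorem 3 adapts to the unknown decay rate. In either case, Proposition 1 shows that matching a target spectrum is not enough for learning. The block structure supplies the additional randomness.

## 8 Conclusions

Three coupled random samples realize an exact zero region of any shape, and transfer i.i.d. generalization bounds to the high-frequency part of the loss. Several questions remain. The flat part of the spectrum is matched only to within $9M/N$. Kane's $O(M)$ conjecture is not settled here, and Proposition 2 shows that it needs a different kind of sampler. Finally, our samplers are defined by stochastic differential equations whose simulation cost we have not analyzed.

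# Appendix

## A Description of the Coupled Dynamics

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the operator norm.

**Lemma 1.** *Let $J_1,J_2,J_3$ be real $\nu\times m$ matrices such that $A_b=J_b^\top J_b$ satisfies $\|A_b-I\|<1/3$. Let $Q_b$ be the orthogonal projection onto the range of $J_b$. There are $\nu\times(3\nu+3m)$ matrices $U_b$, depending smoothly on $(J_1,J_2,J_3)$, with*
$$U_bU_b^\top=I,\qquad\sum_bJ_b^\top U_b=0. \tag{4}$$
*For all $v_1,v_2,v_3\in\mathbb R^\nu$ and $b\ne b'$, they also satisfy*
$$\Big|\sum_bU_b^\top v_b\Big|^2\ge\sum_b|(I-Q_b)v_b|^2,\qquad|\langle U_b^\top v_b,U_{b'}^\top v_{b'}\rangle|\le|Q_bv_b|\,|Q_{b'}v_{b'}|. \tag{5}$$

*Proof.* Read indices modulo 3 and put $H_b=(A_b+A_{b+1}-A_{b+2})/2$. These matrices are positive definite, and $H_b+H_{b-1}=A_b$. For $w_b\in\mathbb R^\nu$ and $z_b\in\mathbb R^m$, define
$$U_b(w_1,w_2,w_3,z_1,z_2,z_3)=(I-Q_b)w_b+J_bA_b^{-1}\big(H_b^{1/2}z_b-H_{b-1}^{1/2}z_{b-1}\big).$$
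Then $U_bU_b^\top=I-Q_b+J_bA_b^{-1}J_b^\top=I$. Applying $J_b^\top$ to the definition gives $H_b^{1/2}z_b-H_{b-1}^{1/2}z_{b-1}$, which sums to zero over $b$.

The $w$-part of $U_b^\top v$ is $(I-Q_b)v$ in slot $b$ and zero in the other slots. Its $z$-part therefore has norm $|Q_bv|$. Both inequalities in (5) follow. ∎

We allow $m=0$, in which case $Q_b=0$ and $U_b$ selects $w_b$.

**Moving the points.** Let $\xi_1,\dots,\xi_d$ be orthonormal left-invariant vector fields on $G$. Write $\nabla\varphi=(\xi_a\varphi)_a$ and $\nabla^2\varphi=(\xi_a\xi_{a'}\varphi)_{a,a'}$. Then $\Delta=\sum_a\xi_a^2$.

Start from $3n$ independent Haar points and an independent standard Brownian motion $W$. Given predictable matrices $U_b$ with $dn$ rows and $U_bU_b^\top=I$, set
$$dB^b=U_b\,dW,\qquad dx_j^b=\sqrt2\sum_a\xi_a(x_j^b)\circ dB^b_{j,a}.$$
The first equation is in the Itô sense and the second in the Stratonovich sense. On the torus, the second is just $dx_j^b=\sqrt2\,dB_j^b$. Between finitely many stopping times, our $U_b$ will be smooth functions of the current points. Standard existence theory therefore applies to each piece.

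By Lévy's characterization, each $B^b$ is a standard Brownian motion in the joint filtration. Thus **each block, viewed alone, consists of $n$ independent stationary Brownian motions**. In particular, it is i.i.d. Haar at every deterministic time.

Let $-\Delta\varphi=\lambda\varphi$, with $\lambda>0$ and $\varphi$ real of unit $L^2$ norm. Put
$$Y^b_\varphi=n^{-1/2}\sum_j\varphi(x_j^b),\qquad a_\varphi(X^b)=(n\lambda)^{-1/2}\big(\nabla\varphi(x_j^b)\big)_{j\le n}\in\mathbb R^{dn}.$$
Then $\mathbb E(Y_\varphi^b)^2=1$ at every deterministic time, and Itô's formula gives
$$dY^b_\varphi=-\lambda Y_\varphi^b\,dt+\sqrt{2\lambda}\,\langle a_\varphi(X^b),dB^b\rangle. \tag{6}$$

## B Proof of Theorem 2

**Step 1: Gram matrices.** The Laplacian is also a sum of squares of right-invariant fields. These generate left translations, so $\Delta$ preserves $V$. Choose an orthonormal eigenbasis $\varphi_1,\dots,\varphi_M$ of $V$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_M$ for $-\Delta$.

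Left translations act orthogonally on each eigenspace within $V$. The sums of $|\nabla\varphi_i|^2$ and of $|\nabla^2\varphi_i|^2$ over such an eigenspace are therefore constant on $G$. Since $\Delta$ commutes with each $\xi_a$, integration by parts identifies the constants and gives
$$\sum_i\frac{|\nabla\varphi_i(x)|^2}{\lambda_i}=\sum_i\frac{|\nabla^2\varphi_i(x)|^2}{\lambda_i^2}=M\qquad(x\in G). \tag{7}$$

For a block $X$, let $J^{(m)}(X)$ have columns $a_{\varphi_1}(X),\dots,a_{\varphi_m}(X)$, and let $A^{(m)}=J^{(m)\top}J^{(m)}$. If $X$ is i.i.d., then $A^{(M)}$ has mean $I$. By (7), it is a sum of $n$ independent positive semidefinite matrices of norm at most $M/n$.

The matrix Chernoff inequality [21] states that a sum of independent positive semidefinite $M\times M$ matrices of norm at most $R$, whose mean is $I$, deviates from $I$ by at least $\varepsilon\in(0,1)$ with probability at most $2Me^{-\varepsilon^2/(3R)}$. With $K=n/M\ge1$, this gives
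$$\Pr\big(\|A^{(m)}-I\|\ge1/8\big)\le2Me^{-K/192}\qquad(m\le M). \tag{8}$$

**Step 2: The construction.** Write $Y_m=Y_{\varphi_m}$. We run $M$ consecutive stages, where stage $m$ has the deterministic length $K/\lambda_m$.

In stage $m$, take $U_b$ from Lemma 1 applied to the matrices $J^{(m-1)}(X^b)$, until $Y_m$ first equals zero. For the rest of the stage, use $J^{(m)}(X^b)$ instead. Unused coordinates of $W$ are ignored. Declare failure as soon as either of the following occurs:

- (F1) At some time in a stage $m$, some block has $\|A^{(m)}(X^b)-I\|\ge1/4$.
- (F2) A stage $m$ ends without $Y_m$ having reached zero.

After a failure, drive the blocks independently, using the case $m=0$ of Lemma 1. The output is the configuration at the end of stage $M$. This time is deterministic, so each output block is i.i.d. Haar.

Whenever $a_{\varphi_i}$ is among the columns in use, (4) and (6) give $dY_i=-\lambda_iY_i\,dt$. Hence, in the absence of failure, $Y_i$ stays at zero after reaching it in stage $i$. The output then has $Y_1=\dots=Y_M=0$.

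**Step 3: Probability of (F1).** Fix a stage $m$ and a block. Each entry of $A^{(m)}$ has the form $n^{-1}\sum_jF(x_j)$, where
$$F=\frac{\langle\nabla\varphi_i,\nabla\varphi_{i'}\rangle}{\sqrt{\lambda_i\lambda_{i'}}},\qquad \Delta F=-(\lambda_i+\lambda_{i'})F+\frac{2\langle\nabla^2\varphi_i,\nabla^2\varphi_{i'}\rangle}{\sqrt{\lambda_i\lambda_{i'}}},$$
and $i,i'\le m$. By (7) and the ordering of the eigenvalues, $|\nabla F|\le2M\sqrt{\lambda_m}$ and $|\Delta F|\le4M\lambda_m$. The entry thus has drift at most $4M\lambda_m$ in absolute value. Its quadratic variation grows at rate at most $8M^2\lambda_m/n\le8M\lambda_m$.

Divide the stage into $L_0=2^{12}n^4$ equal intervals. On each interval, the total drift is at most $4n/L_0\le1/(16M)$, and the quadratic variation is at most $8n/L_0$. The eigenvalue has cancelled, which is why the size of the frequencies plays no role.

By the exponential martingale inequality, the martingale part moves by $1/(16M)$ or more within a given interval with probability at most
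$$2\exp\Big(-\frac{L_0}{2^{12}nM^2}\Big)\le2e^{-n}.$$
If this happens for no entry, then $A^{(m)}$ moves by less than $1/8$ in operator norm on that interval. Apply (8) at each left endpoint and sum over intervals, blocks and stages:
$$\Pr(\mathrm{F1})\le3ML_0\big(2Me^{-K/192}+2M^2e^{-n}\big)\le12\cdot2^{12}\,n^7e^{-K/192}.$$

**Step 4: Probability of (F2).** Let stage $m$ begin at time $t_0$. By (6), $Z_s=e^{\lambda_ms}Y_m(t_0+s)$ is a continuous martingale.

Before failure, $A^{(m)}(X^b)\succeq\frac34I$. The squared distance from the last column of $J^{(m)}(X^b)$ to the span of the others is therefore at least $3/4$. Until $Z$ reaches zero or failure occurs, the first inequality in (5) gives
$$\frac{d\langle Z\rangle_s}{ds}\ge\frac94\cdot2\lambda_me^{2\lambda_ms}.$$
If (F2) occurs in this stage, then $Z$ accumulates quadratic variation at least $e^{2K}-1$ without reaching zero.

By the reflection principle, Brownian motion started at $z$ avoids zero for time $u$ with probability at most $|z|/\sqrt u$. Also $\mathbb E|Z_0|\le3$. The Dambis–Dubins–Schwarz theorem therefore bounds the probability of (F2) in this stage by $3(e^{2K}-1)^{-1/2}\le4e^{-K}$. Summing over the stages and adding Step 3 proves (2).

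**Step 5: The remaining spectrum.** Let $\varphi$ be as in the theorem, with eigenvalue $\lambda$. Every Gram matrix in use is at least $\frac34I$. At all times, including after failure, we therefore have
$$|Q_ba_\varphi(X^b)|^2\le\tfrac43\,|J^{(M)}(X^b)^\top a_\varphi(X^b)|^2 .$$
The right side depends on one block only. Each function $\langle\nabla\varphi_i,\nabla\varphi\rangle$ has mean $\lambda\int\varphi_i\varphi=0$. Independence within the block and (7) give
$$\mathbb E|J^{(M)\top}a_\varphi|^2=\frac1n\sum_i\int\frac{\langle\nabla\varphi_i,\nabla\varphi\rangle^2}{\lambda_i\lambda}\le\frac Mn\int\frac{|\nabla\varphi|^2}\lambda=\frac Mn .$$

For $b\ne b'$, let $u(t)=\mathbb E\,Y_\varphi^bY_\varphi^{b'}$. Then $u(0)=0$, and (6) gives, for almost every $t$,
$$u'=-2\lambda u+2\lambda\,\mathbb E\langle U_b^\top a_\varphi(X^b),U_{b'}^\top a_\varphi(X^{b'})\rangle .$$
By (5) and Cauchy–Schwarz, the last expectation is at most $4M/(3n)$ in absolute value. Hence $|u(t)|\le4M/(3n)$ for all $t$. There are six ordered pairs $(b,b')$, so $|\mathbb EY_\varphi^2-3|\le8M/n$. ∎

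## C Proof of Theorem 1

Apply Theorem 2 with $G=\mathbb T^d$. Translate all points by one independent uniform vector. This makes the sampler homogeneous, and changes neither the laws of the blocks nor any $|\hat S(k)|$.

For the functions $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$ we have
$$|\hat S(k)|^2/N=(Y_{\cos}^2+Y_{\sin}^2)/6. \tag{9}$$
The spectrum is therefore within $8M/N$ of one outside $\Lambda\cup\{0\}$.

Let $\Omega$ be the translation-invariant event that $\hat S$ vanishes on $\Lambda$. We have $n=KM$ with $K\ge(C_0/3)\log(2M)$. For $C_0$ large, (2) gives $\Pr(\Omega^c)\le N^{-3}$. Our sampler is the law conditioned on $\Omega$.

Conditioning multiplies probabilities by at most $(1-N^{-3})^{-1}\le1+N^{-2}$, which proves (b). Since $0\le|\hat S(k)|^2/N\le N$, it changes each value of the spectrum by at most $N\Pr(\Omega^c)\le M/N$. This proves (a).

On $\Omega$, every $g\in V$ sums to zero over the sample. Consequently, for all $h$ simultaneously,
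$$R_S(h)-R_P(h)=\frac13\sum_{b=1}^3\frac1n\sum_{j=1}^nr_h(x_j^b,y_j^b).$$
Monotonicity and convexity of $\Psi$ give
$$\Psi\Big(\sup_h|R_S(h)-R_P(h)|\Big)\le\frac13\sum_b\Psi\Big(\sup_h\Big|\frac1n\sum_jr_h(x_j^b,y_j^b)\Big|\Big).$$
By (b), each labelled block has density at most $1+N^{-2}$ with respect to $P^{\otimes n}$. Taking expectations proves (c). ∎

## D Proof of Theorem 3

With a number of frequencies proportional to $n$, the Gram matrices need not be close to $I$. We discard their bad directions scale by scale and cancel the noise in the others.

**Step 1: Levels.** For $s\ge1$, level $s$ consists of the pairs $\pm k_m$ with $n2^{-s-1}<m\le n2^{-s}$. For one block, let $J$ have the columns $a_\varphi$ for the normalized sines and cosines of all levels. Put $\Gamma=J^\top J-I$.

Let $I_s$ be the coordinate projection onto level $s$, and let $I_{\ge s}=\sum_{t\ge s}I_t$. The rank $M_s$ of $I_{\ge s}$ is at most $2^{1-s}n$. On the range of $I_s$, define
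$$T_s=\varepsilon_s^{-2}\,I_s\Gamma I_{\ge s}\Gamma I_s\succeq0,\qquad\varepsilon_s=\frac1{8s}.$$

Fix $\chi=\cos\vartheta$, where $\vartheta:\mathbb R\to[0,\pi/2]$ is smooth, equals $0$ on $(-\infty,1/2]$ and equals $\pi/2$ on $[1,\infty)$. Set
$$\Pi=\bigoplus_s\chi(T_s),\qquad\tilde J=\begin{pmatrix}J\Pi\\(I-\Pi^2)^{1/2}\end{pmatrix}.$$
The lower part is $\bigoplus_s\sin\vartheta(T_s)$, so $\tilde J$ depends smoothly on the points. Also $\tilde J^\top\tilde J=I+\Pi\Gamma\Pi$.

Take any $v$, and put $w=\Pi v$ and $w_s=I_sw$. Because $\chi$ vanishes on $[1,\infty)$, we have $|I_{\ge s}\Gamma w_s|\le\varepsilon_s|w_s|$. Hence
$$|\langle w,\Gamma w\rangle|=\Big|\sum_s\Big\langle\Gamma w_s,\;w_s+2\sum_{t>s}w_t\Big\rangle\Big|\le2|w|\sum_s\varepsilon_s|w_s|\le\frac{\pi}{4\sqrt6}|v|^2 .$$
Since $\pi/(4\sqrt6)<1/3$, Lemma 1 applies to the matrices $\tilde J(X^b)$ at *every* configuration.

**Step 2: Dynamics.** Lemma 1 now produces standard Brownian motions $\tilde B^b$ with extra coordinates. Drive the points as in Appendix A with the first $dn$ coordinates. Stop at time $n$ and apply a common uniform translation. The resulting sampler is homogeneous with i.i.d. blocks. In particular $\mathbb E|\hat S(k)|^2\le9n$, so $\mathcal P(k)\le3$ for $k\ne0$.

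Let $\varphi$ be a basis function of level $s$ with coordinate vector $\mathbf e$, and put $\delta_\varphi=(J\mathbf e,0)-\tilde J\mathbf e$. By (4) and (6),
$$dY_\varphi=-\lambda Y_\varphi\,dt+\sqrt{2\lambda}\sum_b\langle\delta_\varphi(X^b),d\tilde B^b\rangle .$$
The quadratic variation rate is at most $6\lambda\sum_b|\delta_\varphi(X^b)|^2$, and each block is stationary. Since $\lambda\ge4\pi^2$,
$$\mathbb EY_\varphi(n)^2\le3e^{-n}+9\,\mathbb E|\delta_\varphi|^2, \tag{10}$$
where the last expectation is over one i.i.d. block.

Put $z=(I-\Pi)\mathbf e$, which lies in level $s$. Then
$$|Jz|^2=|z|^2+\langle z,\Gamma z\rangle\le|z|^2+\varepsilon_s|z|\langle z,T_sz\rangle^{1/2}\le2|z|^2+\langle z,T_sz\rangle .$$
It follows that
$$|\delta_\varphi|^2=|Jz|^2+\langle\mathbf e,(I-\Pi^2)\mathbf e\rangle\le\langle\mathbf e,\psi(T_s)\mathbf e\rangle,$$
where $\psi(t)=(1-\chi(t))^2(2+t)+1-\chi(t)^2$. This function vanishes on $[0,1/2]$ and is at most $3+t$. For every integer $p\ge1$ we therefore have
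$$|\delta_\varphi|^2\le4\cdot2^p\langle\mathbf e,T_s^p\,\mathbf e\rangle. \tag{11}$$

**Step 3: Moments.** We use a partition count of the kind introduced for random Fourier matrices in [22]. Pass from sines and cosines to complex exponentials. This change of basis is unitary within each pair $\pm k$, so it preserves the levels and the trace over each pair. In the new basis $\Gamma$ has zero diagonal, and
$$\Gamma_{k,k'}=\frac{k\cdot k'}{|k||k'|}\cdot\frac1n\sum_je^{2\pi i(k'-k)\cdot x_j}\qquad(k\ne k').$$

Expand $\varepsilon_s^{2p}\,\mathbb E(T_s^p)_{k,k}$. It is a sum over point indices $j_1,\dots,j_{2p}$ and certain closed walks $k=\ell_0,\ell_1,\dots,\ell_{2p}=k$. Each walk stays among $M_s$ frequencies and has $\ell_i\ne\ell_{i-1}$.

Partition $\{1,\dots,2p\}$ according to equal values of $j_i$, and let $q$ be the number of classes. A term vanishes unless the increments $\ell_i-\ell_{i-1}$ sum to zero over every class. Otherwise it is at most $n^{-2p}$ in absolute value. No class of a surviving term is a singleton, so $q\le p$. We count as follows.

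- There are at most $q^{2p}/q!\le e^pp^{2p-q}$ partitions into $q$ classes.
- Each partition arises from at most $n^q$ choices of point indices.
- The class conditions impose $q-1$ independent linear equations on $\ell_1,\dots,\ell_{2p-1}$. Some $2p-q$ of these frequencies thus determine the rest, leaving at most $M_s^{2p-q}$ walks.

If $p2^{1-s}\le1/2$, we obtain
$$\varepsilon_s^{2p}\,\mathbb E(T_s^p)_{k,k}\le e^p\sum_{q=1}^p\Big(\frac{pM_s}n\Big)^{2p-q}\le2\big(ep2^{1-s}\big)^p .$$
Together with (11), this gives
$$\mathbb E|\delta_{\cos}|^2+\mathbb E|\delta_{\sin}|^2\le16\big(256\,e\,p\,s^22^{-s}\big)^p .$$

Choose $p=\lfloor2^s/(256e^2s^2)\rfloor$, which satisfies $p2^{1-s}\le1/2$. If $p\ge1$, then (9) and (10) give
$$\mathcal P(k_m)\le e^{-n}+24e^{-p}.$$
On level $s$ we have $N/(6m)<2^s\le N/(3m)$, so this is the claimed bound. If $p=0$ or $m>n/2$, then $N/m$ is bounded by an absolute constant, and $\mathcal P\le3$ suffices. ∎

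## E Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Put $q=100N$. Take the losses $1\pm\cos(2\pi kx)$ and $1\pm\sin(2\pi kx)$ for $k\in\{1,q,\dots,q^{q-1}\}$. All have population risk $1$.

The first sampler is i.i.d. uniform. Hoeffding's inequality and a union bound give its error estimate.

The second sampler is $x_j=u+jv$, with $u,v$ independent and uniform. It is homogeneous. Each difference of two points with distinct indices is uniform, so $\mathcal P(k)=1$ for $k\ne0$.

With probability at least $1-1/e$, one of the first $q$ base-$q$ digits of $v$ is zero. Then $kv\bmod1<1/q$ for one of our frequencies $k$. The points $kx_j$ lie in an arc of length $1/100$, so $|\hat S(k)|/N\ge\cos(\pi/100)$. Some loss therefore has empirical risk at most $1-\cos(\pi/100)/\sqrt2<0.3$. This gives $\mathrm{gen}(\hat h)\ge(1-1/e)(0.7)^2>0.3$. ∎

**Proof of Proposition 2.** The Fejér kernel $F(x)=q^{-1}(\sin\pi qx/\sin\pi x)^2$ has degree $q-1$ and mean one. It is at least $4q/\pi^2$ for $|x|\le1/(2q)$.

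Almost surely, $\sum_jF(x_j-y)=N$ for all $y$. With $r=n/q$, every arc of length $1/q$ therefore contains at most $\pi^2N/(4q)<8r$ points. In particular $r>1/8$.

Divide the circle into $q$ equal arcs. By the density assumption, $n$ i.i.d. points put at most $8r$ points in every arc with probability at least $1/2$.

Let $t=\lfloor8r\rfloor+1$, so that $t\le16r\le n$. A given arc receives exactly $t$ of the i.i.d. points with probability
$$\binom nt q^{-t}(1-1/q)^{n-t}\ge(r/t)^te^{-2r}\ge16^{-16r}e^{-2r}\ge e^{-47r}.$$
Multinomial counts $n_i$ satisfy $\Pr(n_i\le a_i\text{ for all }i)\le\prod_i\Pr(n_i\le a_i)$ [23]. Hence $1/2\le\exp(-qe^{-47r})$, which forces $47r\ge\log q$. ∎
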